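\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An elementary proof of the kernel approximation for orthogonally-initialized neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This note gives a short proof of Martens's theorem that the kernel of a wide layer with random orthogonal weights is close to its Gaussian approximation. Where the original proof relies on Stein's method and a log-Sobolev inequality on $\mathrm{SO}(n)$, ours uses Hoeffding's lemma and one second moment. It also yields a stronger statement.
\end{abstract}

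\section{Definitions and statement of the problem}

Let $W \in \R^{m \times k}$ be a random weight matrix and $\phi : \R \to \R$ an activation function, acting on vectors coordinate by coordinate. The layer $f(z) = \phi(Wz)$ has the \term{kernel function}
\[ \kappa_f(z,z') = \frac{1}{m} \sum_{i=1}^m \phi([Wz]_i)\, \phi([Wz']_i), \qquad z, z' \in \R^k. \]
Its deterministic counterpart is the \term{approximate kernel function}
\[ \widetilde{\kappa}_f(\Sigma_{z,z'}) = \E_{u \sim N(0,\Sigma_{z,z'})} [\phi(u_1)\phi(u_2)], \qquad
   \Sigma_{z,z'} = \frac{1}{k} \begin{bmatrix} z^\top z & z^\top z' \\ z^\top z' & z'^\top z' \end{bmatrix}, \]
where the covariance may be singular. The problem is to bound the difference between the two with high probability. As in \citet{martens}, the inputs $z, z'$ are arbitrary but are fixed before $W$ is drawn.

Put $n = \max(k,m)$, and let $Q$ be a Haar-distributed $n \times n$ orthogonal matrix, so that multiplying $Q$ on either side by a fixed orthogonal matrix does not change its law. We say that $W$ has the \term{scale-corrected uniform orthogonal (SUO) distribution} if it is distributed as the top left $m \times k$ block of $\sqrt{n/k}\, Q$.\footnote{Martens also describes the block of $Q$, for $m \leqslant k$, as $V = (XX^\top)^{-1/2} X$ with $X$ an $m \times k$ matrix of iid $N(0,1)$ entries. The descriptions agree. Indeed, $V$ has the law of $VQ$ for an independent $Q$, and for each fixed $V$ with orthonormal rows, $VQ$ has the law of the first $m$ rows of $Q$. For $m > k$, transpose.}

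\section{Prior results for Gaussian and orthogonal weights}

If $W$ has iid $N(0,1/k)$ entries, then $\kappa_f(z,z')$ is an average of $m$ independent terms with mean $\widetilde{\kappa}_f(\Sigma_{z,z'})$. When $|\phi| \leqslant C$, Hoeffding's inequality therefore gives, for $t > 0$,
\begin{equation} \label{eq:gaussian}
  P\left( |\kappa_f(z,z') - \widetilde{\kappa}_f(\Sigma_{z,z'})| > \frac{C^2 t}{\sqrt{m}} \right) \leqslant 2 e^{-t^2/2}.
\end{equation}
This is the single-layer step in the analysis of \citet{daniely}. With SUO weights the terms are dependent, and the corresponding result is the following.

\begin{theorem}[Theorem 2 of \citet{martens}] \label{thm:martens}
  Let $W$ be SUO distributed, let $\|\phi\|_\infty, \|\phi'\|_\infty \leqslant C$, and let $\|z\|^2 = \|z'\|^2 = k$. If $\delta, \epsilon > 0$ satisfy
  \[ \frac{m^{5/2}}{(n+1)^2} \geqslant \log(2/\delta) \qquad \text{and} \qquad \frac{n-1}{m^{3/4}} \geqslant \frac{8\sqrt{2}\, C^2}{\epsilon}, \]
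  then $|\kappa_f(z,z') - \widetilde{\kappa}_f(\Sigma_{z,z'})| \leqslant \epsilon$ with probability at least $1 - \delta$.
\end{theorem}

\section{Main result}

We will show that the Gaussian bound \eqref{eq:gaussian} holds for SUO weights after a shift of the threshold by $2\sqrt{3}\, C^2/\sqrt{m}$.

\begin{theorem} \label{thm:main}
  Let $W$ be SUO distributed, with any $m, k \geqslant 1$. Let $\phi$ be $C$-Lipschitz with $\|\phi\|_\infty \leqslant C$, and let $\|z\|^2 = \|z'\|^2 = k$. Then for every $t > 0$,
  \[ P\left( |\kappa_f(z,z') - \widetilde{\kappa}_f(\Sigma_{z,z'})| > \frac{C^2 (t + 2\sqrt{3})}{\sqrt{m}} \right) \leqslant 2 e^{-t^2/2}. \]
\end{theorem}

\begin{remark} \label{rem:width}
  Given $0 < \delta < 1$, take $t^2 = 2\log(2/\delta)$. Then $t^2 > 2 \log 2 > 4/3$, so $t + 2\sqrt{3} \leqslant 4t$. The error is thus at most $\epsilon$, with probability at least $1-\delta$, whenever
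  \begin{equation} \label{eq:width}
    m \geqslant \frac{32\, C^4 \log(2/\delta)}{\epsilon^2}.
  \end{equation}
\end{remark}

\begin{remark}[Theorem \ref{thm:main} implies Theorem \ref{thm:martens}]
  Theorem \ref{thm:martens} has content only for $\delta < 1$, and its bound on $\phi'$ makes $\phi$ $C$-Lipschitz. Multiplying its first condition by the square of its second gives
  \[ m \left( \frac{n-1}{n+1} \right)^2 \geqslant \frac{128\, C^4 \log(2/\delta)}{\epsilon^2}, \]
  which implies \eqref{eq:width}.
\end{remark}

\section{Proof of main result}

The kernel depends only on the image under $Q$ of two orthonormal vectors. We make this image exactly Gaussian by multiplying it by an independent $2 \times 2$ matrix, and then average that matrix out. The averaged kernel always lies within $2\sqrt{3}\, C^2/\sqrt{m}$ of the true one, and it inherits the Gaussian tail bound.

We will use Hoeffding's lemma \citep{hoeffding}, which states that a random variable $\xi$ with values in $[-1,1]$ satisfies $\E\, e^{\lambda(\xi - \E \xi)} \leqslant e^{\lambda^2/2}$ for all $\lambda \in \R$. We also need the two facts below, of which the first is the classical polar factorization of a Gaussian matrix \citep{muirhead}. A matrix is called \term{standard Gaussian} if its entries are iid $N(0,1)$. Its law is then invariant under orthogonal multiplication on either side.

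\begin{proposition} \label{prop:polar}
  Let $B \in \R^{n \times 2}$ be a fixed matrix with orthonormal columns, and let $G \in \R^{n \times 2}$ be standard Gaussian and independent of $Q$. Put $U = QB$ and $S = (G^\top G)^{1/2}$. Then
  \begin{enumerate}
    \item[(i)] $US$ is standard Gaussian;
    \item[(ii)] $\E \|(S - \sqrt{n}\, I) a\| \leqslant \sqrt{3}$ for every unit vector $a \in \R^2$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (i) Fix $G$. The columns of $BS$ have the same Gram matrix as those of $G$, so $BS = RG$ for some orthogonal $R$. Hence $US = QRG$ has the same law as $QG$, conditionally on $G$ and so also unconditionally. Conditioning on $Q$ instead shows that $QG$ is standard Gaussian.

  (ii) For $s \geqslant 0$ we have $|s - \sqrt{n}| = |s^2 - n|/(s + \sqrt{n}) \leqslant |s^2 - n|/\sqrt{n}$. Expanding $a$ in an orthonormal eigenbasis of $S$ therefore gives
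  \[ \E \|(S - \sqrt{n}\, I) a\|^2 \leqslant \frac{1}{n}\, \E \|(G^\top G - nI) a\|^2. \]
  By rotation invariance we may take $a = (1,0)^\top$ on the right. If $g, h$ are the columns of $G$, the right side is then
  \[ \frac{\E (\|g\|^2 - n)^2 + \E (g^\top h)^2}{n} = \frac{2n + n}{n} = 3, \]
  and (ii) follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  The case $C = 0$ is trivial, and otherwise we divide $\phi$ by $C$ to assume $C = 1$. The error is then at most $2$, which settles the case $n = 1$. So let $n \geqslant 2$, and take $W$ to be the top left block of $\sqrt{n/k}\, Q$.

  Pad $z/\sqrt{k}$ and $z'/\sqrt{k}$ with zeros to get unit vectors in $\R^n$. Some plane contains both, so they can be written as $Ba$ and $Ba'$, where $B \in \R^{n \times 2}$ has orthonormal columns and $a, a' \in \R^2$ are unit vectors with Gram matrix $\Sigma_{z,z'}$. Let $U$ and $S$ be as in Proposition \ref{prop:polar}, and for $X \in \R^{n \times 2}$ define
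  \[ F(X) = \frac{1}{\sqrt{m}} \sum_{i=1}^m \Big( \phi([Xa]_i)\, \phi([Xa']_i) - \widetilde{\kappa}_f(\Sigma_{z,z'}) \Big). \]
  Since $Wz$ and $Wz'$ consist of the first $m$ coordinates of $\sqrt{n}\, Ua$ and $\sqrt{n}\, Ua'$,
  \[ F(\sqrt{n}\, U) = \sqrt{m}\, \big( \kappa_f(z,z') - \widetilde{\kappa}_f(\Sigma_{z,z'}) \big). \]
  We compare this with $Z = \E[F(US) \mid U]$.

  As $\phi$ is $1$-Lipschitz and bounded by $1$, the product $\phi(x)\phi(x')$ is $1$-Lipschitz in each variable. Cauchy--Schwarz then gives
  \[ |F(X) - F(Y)| \leqslant \|(X-Y)a\| + \|(X-Y)a'\|. \]
  Take $X = US$ and $Y = \sqrt{n}\, U$, and average over $S$. Because $U$ preserves lengths and is independent of $S$, Proposition \ref{prop:polar}(ii) shows that almost surely
  \begin{equation} \label{eq:shift}
    |Z - F(\sqrt{n}\, U)| \leqslant \E \|(S - \sqrt{n}\, I) a\| + \E \|(S - \sqrt{n}\, I) a'\| \leqslant 2\sqrt{3}.
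  \end{equation}

  By Proposition \ref{prop:polar}(i), the pairs $([USa]_i, [USa']_i)$ are iid $N(0,\Sigma_{z,z'})$. The $m$ products in $F(US)$ are thus independent, lie in $[-1,1]$, and have mean $\widetilde{\kappa}_f(\Sigma_{z,z'})$. Jensen's inequality and Hoeffding's lemma give
  \[ \E\, e^{\lambda Z} \leqslant \E\, e^{\lambda F(US)} \leqslant \big( e^{\lambda^2/(2m)} \big)^m = e^{\lambda^2/2} \qquad (\lambda \in \R). \]
  Markov's inequality with $\lambda = \pm t$ yields $P(|Z| > t) \leqslant 2e^{-t^2/2}$. Together with \eqref{eq:shift}, this proves the theorem.
\end{proof}

\section{Previous solutions and related arguments}

The only earlier proof of Theorem \ref{thm:martens} known to us is that of \citet{martens}, which treats bias and fluctuation separately. It bounds the bias with a Wasserstein estimate for projections of Haar measure, proved by \citet{chatterjee} using Stein's method. It bounds the fluctuation by passing from $\mathrm{O}(n)$ to $\mathrm{SO}(n)$ and applying the concentration inequality that follows from the log-Sobolev inequality on that group \citep{meckes}. The proof above needs neither theorem. It also needs no passage to $\mathrm{SO}(n)$ and no limiting argument for parallel inputs. \citet{huang} had earlier given an asymptotic treatment of deep networks, also based on Chatterjee and Meckes, which is discussed in Section 5 of Martens's paper.

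Condition \eqref{eq:width} does not involve $k$, and it asks for a width of order $\epsilon^{-2}$, whereas Theorem \ref{thm:martens} asks for order $\epsilon^{-4}$ when $m \geqslant k$. We do not regard this rate as new, since Martens's two intermediate estimates can be recombined to give it with other constants. Our contribution is the elementary derivation.

Comparing a random orthonormal frame with a Gaussian matrix through a factorization is a standard idea. For one column it is the familiar way of transferring Gaussian estimates to the sphere. For several columns, the Euclidean error of the Gram--Schmidt coupling has been studied by \citet{gonzalez} and by \citet{jiangma}, whose Proposition 3.1 is a second moment bound of the same kind as our Proposition \ref{prop:polar}(ii).

The argument closest to ours is that of \citet{tropp}, from which we take the device of averaging out the independent factor with Jensen's inequality. Tropp uses it to compare convex functions of a random frame with the same functions of a Gaussian matrix. Our $F$ need not be convex, so we apply Jensen's inequality only to the exponential, and use the Lipschitz bound \eqref{eq:shift} to handle $F$. A different way of reaching Hoeffding's lemma despite dependence appears in recent work of \citet{mahabadi} on random Fourier features, which applies the spherical Brascamp--Lieb inequality to the coordinates of a single rotated vector.

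\section{Future directions}

Martens conjectured that his theorem extends to deep networks, a question we have not pursued here. The inputs to later layers do not have norm exactly $\sqrt{k}$, so it may be useful that, for $n \geqslant 2$, our proof applies to inputs of any length once $2\sqrt{3}$ is replaced by $\sqrt{3/k}\, (\|z\| + \|z'\|)$. It would also be interesting to have an equally short argument for bounded discontinuous activations, which the Gaussian bound \eqref{eq:gaussian} allows.

\end{document}
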